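# Preconditioned GMERR – Solving Lindblad Systems with Subpolynomially Many Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrig and Deuflhard found that the error minimizing method GMERR is tied to normal matrices, and they named dissipative quantum mechanics as a possible field of application. This paper shows that the linear systems of that field, normal or not, can be solved with far fewer matrix–vector products than general systems. Let $-A$ generate an exponentially stable, completely positive semigroup, for instance $A=s-\mathcal L$ with a Lindblad generator $\mathcal L$ and $s>0$. Let $n$ be the order of $A$, and let a bound for its norm and a bound $\kappa$ for its condition number be given. A randomized algorithm builds a left preconditioner from $(\log n)^{O(1)}\exp(O(\sqrt{\log\kappa}))$ products with $A$ and $A^*$. With probability $0.99$, every cycle of restarted GMERR then at least halves the true error, at $\exp(O(\sqrt{\log\kappa}))$ products per step. General systems need order $\kappa$ products.

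The main tool is a recovery theorem: every completely positive contraction can be approximated within $\delta$ in operator norm from $(\delta^{-1}\log n)^{O(1)}$ products with the map and its adjoint. All results assume exact arithmetic and count products only, not the remaining work.

**AMS Subject Classification:** 65F10, 65F08, 68Q25, 81S22

**Keywords:** error minimizing methods, preconditioning, Lindblad equation, completely positive maps, matrix–vector complexity

**Contents:** 1 Introduction · 2 Derivation of the method · 3 Convergence analysis of the recovery · 4 Algorithmic realization · 5 Convergence control of GMERR · 6 Comparison with polynomial methods · References · Appendices

## 1 Introduction

The GMERR method of WEISS [16] minimizes the error of the iterates rather than their residual. EHRIG AND DEUFLHARD [8] proved that, without restarts, it converges for all right–hand sides only when the matrix is normal. They suggested looking for preconditioners that move the matrix towards normality or cluster its eigenvalues, and they pointed to dissipative quantum mechanics as a promising source of problems. They also lacked a cheap estimate of the error.

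For general systems there is a firm limit to what can be gained. DEREZIŃSKI, EPPERLY AND MEYER [7] showed that every algorithm based on products with $A$ and $A^*$, even a randomized one, needs $\Omega(\kappa\log(1/\varepsilon))$ products for relative residual $\varepsilon$; see also SHAMIR [13]. We prove that the systems of dissipative quantum mechanics escape this bound. Given norm and condition bounds, $\kappa^{o(1)}(\log n)^{O(1)}\log(1/\varepsilon)$ products suffice with probability $0.99$. The error decreases monotonically and can be monitored. The property we use is complete positivity of the resolvents. Normality, detailed balance, sparsity and a bound on the number of jump operators are not needed. The result concerns the number of products; it is not a bound on running time.

The closest earlier work known to us is that of JAMBULAPATI ET AL. [9]. They use matrix multiplicative weights to recover preconditioners from polylogarithmically many products, for nonnegative combinations of a known list of positive semidefinite matrices, such as graph Laplacians. We adopt this strategy. However, our matrices are not symmetric, and a list approximating all jump operators would be exponentially long. The new ingredient is the recovery theorem of Section 3. The multilevel recursion and the scaling by continuation in Section 4 are modeled on the solvers of COHEN ET AL. [6] and AHMADINEJAD ET AL. [1] for explicitly given Markov chains and M–matrices. Practical methods for explicitly given Lindblad generators, based on their no–jump part, are studied by BEUGNOT ET AL. [3].

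## 2 Derivation of the method

The unknowns are complex $d\times d$ matrices, so the system $AX=B$ has order $n=d^2$. We put $\ell=\lfloor\log_2d\rfloor+1$ and $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$. The Frobenius, spectral and trace norms are $\|X\|$, $\|X\|_\infty$ and $\|X\|_1$. For a linear map, $\|\cdot\|$ is the norm induced by the Frobenius norm, that is, the usual 2–norm of its matrix. The relation $\le$ between Hermitian matrices is the semidefinite order. Let $\mathbb H_d$ be the real space of Hermitian matrices. A map that preserves Hermiticity has the same norm on $\mathbb H_d$ as on $\mathbb C^{d\times d}$.

A map is *completely positive* (CP) if it has the form $\Phi(X)=\sum_aL_aXL_a^*$. Sums, products, limits and adjoints of CP maps are CP. We write $\mathcal K_{p,q}$ for the compact convex set of CP maps $\mathbb C^{p\times p}\to\mathbb C^{q\times q}$ with $\|\Phi\|\le1$.

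We call $A$ *admissible* if

$$R(s)=(A+s)^{-1}\quad\text{exists and is CP for all }s\ge0 .$$

Since $R(s)=\int_0^\infty e^{-st}e^{-tA}dt$, this holds whenever $e^{-tA}$ is an exponentially stable CP semigroup. The main example is $A=s-\mathcal L$ with $s>0$ and a Lindblad generator [10]

$$\mathcal L(X)=-i(HX-XH)+\sum_a\Big(L_aXL_a^*-\tfrac12L_a^*L_aX-\tfrac12XL_a^*L_a\Big),\qquad H=H^* .$$

Another is the negative of a stable generalized Lyapunov operator $X\mapsto GX+XG^*+\sum_aL_aXL_a^*$. Both families have of the order of $n^2$ free parameters.

A *product* is one evaluation of $A$ or $A^*$, and products are our only access to $A$. A linear map $M$ has *cost* $c$ if $MX$ and $M^*X$ can each be computed with at most $c$ products. Explicitly known maps have cost $0$. Below, $C$ and $c_*$ denote positive absolute constants, and the value of $C$ may change from line to line.

**Theorem 1.** *Let $A$ be admissible, and let numbers $a\ge\|A\|$ and $\kappa\ge\max\{2,a\|A^{-1}\|\}$ be given. A randomized algorithm uses at most $\ell^C\exp(C\sqrt{\log\kappa})$ products and returns a linear map $M$ of cost at most $\exp(C\sqrt{\log\kappa})$ such that, with probability at least $0.99$,*

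$$\|\mathrm{id}-MA\|\le\tfrac14 .$$

The construction rests on the identity

$$R(s)(A+s/r)=\mathrm{id}-(1-1/r)\,sR(s).$$

In suitable coordinates, an explicit approximation of $sR(s)$ with error well below $1/r$ turns a solver for the shift $s$ into one for the shift $s/r$. Each such step will double the cost. Thus $m$ steps with $r=2^m$ reach the shift $2^{-m^2}$ at a cost of about $2^m$. The explicit approximations come from the following theorem.

**Theorem 2.** *Let $\Phi\in\mathcal K_{d,d}$ and $0<\delta\le\frac12$. Let $\tilde\Phi$ be a Hermiticity preserving linear map with $\|\tilde\Phi-\Phi\|\le c_*(\delta/\ell)^8$, for example $\Phi$ itself. A randomized algorithm evaluates $\tilde\Phi$ and $\tilde\Phi^*$ at most $(\ell/\delta)^C$ times and returns an explicit $\Theta\in\mathcal K_{d,d}$ such that $\|\Phi-\Theta\|\le\delta$ with probability at least $1-\delta$.*

## 3 Convergence analysis of the recovery

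This section proves Theorem 2. We identify quadratic forms with symmetric operators and put $\lambda_+(F)=\max\{\lambda_{\max}(F),0\}$. The first lemma reduces a worst–case bound to bounds on Gaussian averages. It is a version of matrix multiplicative weights, see ARORA AND KALE [2], and is proved in Appendix 1.

**Lemma 3.** *Let $F$ be a quadratic form on a Euclidean space $V$. Let $\mathcal S$ be a convex set of explicit quadratic forms with $\|F-S\|\le w$ for all $S\in\mathcal S$, and let $0<\epsilon\le w$. Suppose that a rule, given $k$ independent samples of any nonzero centered Gaussian vector $z\in V$, returns $S\in\mathcal S$ with*

$$\mathbb E\,(F-S)(z)\le\epsilon\,\mathbb E\|z\|^2, \tag{1}$$

*where $z$ is a fresh sample. Put $T=\lceil w^2\epsilon^{-2}\log(e\dim V)\rceil$. With $O(kT^2)$ multiplications by $F$ one can make $T$ calls of the rule such that the mean $\bar S$ of the answers satisfies $\mathbb E\,\lambda_+(F-\bar S)\le5\epsilon$.*

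We shall take $z=(X,Y)$ and $F(z)=\langle Y,\tilde\Phi X\rangle$. The obvious rule is to choose the CP contraction that fits the samples best. This does not work. Suppose that $X=ge_1^*+e_1g^*$ with a Gaussian vector $g\perp e_1$, and that $Y=\Phi X=UXU^*$ with a unitary $U$ fixing $e_1$. Then $k$ samples reveal $U$ on only $k$ further directions, and they say almost nothing about a fresh sample when $k\ll d$.

We therefore proceed in two stages. The first recovers a small number of compressions of $\Phi$, setting aside directions such as $e_1$ for separate treatment. The second shows that, by complete positivity, these compressions constrain $\Phi$ so strongly that fitting the samples does work.

For $X\in\mathbb H_p$ and $\tau>0$, let $X^\flat$ be obtained by clipping the eigenvalues of $X$ to $[-\tau,\tau]$, and put $X^\sharp=X-X^\flat$. Let $\Pi_\tau(X)$ be the spectral projector for the eigenvalues outside this interval. The next lemma says that one sample locates the directions in which clipping is significant. Its proof uses the integration by parts familiar from risk estimates for spectral thresholding [4].

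**Lemma 4.** *If $X,X_0$ are independent copies of a centered Gaussian Hermitian matrix, then*

$$\mathbb E\|X^\sharp\|^2\le2\,\mathbb E\operatorname{tr}\big(\Pi_\tau(X_0)X^2\big).$$

*Proof.* Write $X=\sum_ag_aH_a$ with fixed Hermitian $H_a$ and independent standard normal $g_a$. Let $f$ be smooth with $0\le f'\le1$ and $f=0$ on $[-\tau,\tau]$. In an eigenbasis of $X$, the derivative $Df(X)$ multiplies the $(i,j)$ entry by the divided difference of $f$ at the eigenvalues $x_i,x_j$. This number lies in $[0,1]$ and vanishes if $|x_i|,|x_j|\le\tau$. Hence $\langle H_a,Df(X)H_a\rangle\le2\operatorname{tr}(\Pi_\tau(X)H_a^2)$. Gaussian integration by parts gives

$$\mathbb E\langle X,f(X)\rangle=\sum_a\mathbb E\langle H_a,Df(X)H_a\rangle\le2\operatorname{tr}\big(\mathbb E\,\Pi_\tau(X)\;\mathbb EX^2\big).$$

Let $f$ tend uniformly to $f_0(x)=\operatorname{sign}(x)\max\{|x|-\tau,0\}$. Since $X^\sharp=f_0(X)$ and $xf_0(x)\ge f_0(x)^2$, the assertion follows. □

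For orthogonal projectors $P,Q$ we write $\Phi^{Q,P}(X)=Q\,\Phi(PXP)\,Q$.

**Lemma 5.** *Let $1\le p,q\le d$, $\Phi\in\mathcal K_{p,q}$ and $0<\alpha\le\frac12$. Let $\tilde\Phi$ preserve Hermiticity, with $\|\tilde\Phi-\Phi\|\le\alpha^2/100$. From $(\ell/\alpha)^C$ evaluations of $\tilde\Phi,\tilde\Phi^*$ one can compute $\Psi\in\mathcal K_{p,q}$ and orthogonal projectors $P,Q$ such that, with probability at least $1-\alpha$,*

$$\dim\ker P\le\alpha p,\qquad\dim\ker Q\le\alpha q,\qquad\|(\Phi-\Psi)^{Q,P}\|\le\alpha .$$

*Proof.* Put $\epsilon=\alpha^2/100$ and $K=\epsilon^{-2}$. On $V=\mathbb H_p\oplus\mathbb H_q$ take $F(X,Y)=\langle Y,\tilde\Phi X\rangle$. Let $\mathcal S$ consist of the forms

$$S(X,Y)=\langle Y,\Psi X\rangle+\epsilon^{-1}\big(\operatorname{tr}DX^2+\operatorname{tr}D'Y^2\big)$$

with $\Psi\in\mathcal K_{p,q}$, $0\le D\le I$ and $0\le D'\le I$. We may take $w=3/\epsilon$.

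*The rule.* Let $t^2$ be the sum of the squared norms of three samples. Clip first components at $\tau=Kt/\sqrt p$ and second components at $\tau'=Kt/\sqrt q$. From one further sample put $D=\Pi_\tau(X_0)$ and $D'=\Pi_{\tau'}(Y_0)$. From $k$ further samples choose $\Psi\in\mathcal K_{p,q}$ to maximize $\sum_{j=1}^k\langle Y_j^\flat,\Psi X_j^\flat\rangle$.

The rule is invariant under scaling of $z$, so we assume $\mathbb E\|z\|^2=1$. Then $t^2$ is a convex combination of $\chi^2_3$ variables. Hence $\mathbb Et^2=3$ and, by convexity, $\mathbb Et^{-2}\le\mathbb E(1/\chi_3^2)=1$. Since $\operatorname{tr}D\le\|X_0\|^2/\tau^2$, and likewise for $D'$,

$$\mathbb E\operatorname{tr}D\le p/K^2,\qquad\mathbb E\operatorname{tr}D'\le q/K^2. \tag{2}$$

*The clipped part.* For $\Theta\in\mathcal K_{p,q}$, the Choi matrix $J_\Theta=\sum_{a,b}e_ae_b^*\otimes\Theta(e_ae_b^*)$ is positive semidefinite [5]. For Hermitian $X,Y$ it satisfies

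$$\langle Y,\Theta X\rangle=\operatorname{tr}\big(J_\Theta(X^T\otimes Y)\big),\qquad\operatorname{tr}J_\Theta=\langle I,\Theta I\rangle\le\sqrt{pq}.$$

The mean of $k$ independent, identically distributed Hermitian $N\times N$ matrices of spectral norm at most $b$ deviates from its expectation by at most $2b\sqrt{2\log(2N)/k}$ in expected spectral norm. This follows from symmetrization and [15, Theorem 4.1.1]. We apply it, conditionally on $t$, to $(X_j^\flat)^T\otimes Y_j^\flat$, with $b=\tau\tau'=K^2t^2/\sqrt{pq}$.

It follows that the expected supremum over $\Theta\in\mathcal K_{p,q}$ of the sampling error in $\langle Y^\flat,\Theta X^\flat\rangle$ is at most $2K^2t^2\sqrt{2\log(2pq)/k}$. Since $\Phi$ competes in the maximization, a choice $k=O(K^4\ell/\epsilon^2)$ gives

$$\mathbb E\langle Y^\flat,(\Phi-\Psi)X^\flat\rangle\le\epsilon .$$

*The remainder.* From $\|\Phi-\Psi\|\le2$ we get

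$$\begin{aligned}\langle Y,(\Phi-\Psi)X\rangle-\langle Y^\flat,(\Phi-\Psi)X^\flat\rangle&\le2\|Y^\sharp\|\|X\|+2\|Y\|\|X^\sharp\|\\&\le2\epsilon\|z\|^2+\frac{\|X^\sharp\|^2+\|Y^\sharp\|^2}{2\epsilon}.\end{aligned}$$

By Lemma 4, applied conditionally on $t$, the last fraction has expectation at most $\epsilon^{-1}\mathbb E(\operatorname{tr}DX^2+\operatorname{tr}D'Y^2)$. This is the penalty contained in $S$. Allowing for $\tilde\Phi-\Phi$, we obtain (1) with $4\epsilon$ in place of $\epsilon$.

*Conclusion.* Apply Lemma 3, and now let $\Psi,D,D'$ denote the means of the answers. They still satisfy (2), and $\lambda=\lambda_+(F-\bar S)$ has $\mathbb E\lambda\le20\epsilon$. Let $P$ and $Q$ be the spectral projectors of $D$ and $D'$ for $[0,\epsilon^2]$. By (2), their kernels have expected dimensions at most $\epsilon^2p$ and $\epsilon^2q$. For $X=PXP$ and $Y=QYQ$ we have

$$\langle Y,(\tilde\Phi-\Psi)X\rangle\le(\lambda+\epsilon)(\|X\|^2+\|Y\|^2).$$

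Thus $\|(\Phi-\Psi)^{Q,P}\|\le2\lambda+3\epsilon$, which has expectation at most $43\epsilon$. By Markov's inequality, the total failure probability is at most $(43\epsilon+2\epsilon^2)/\alpha\le\alpha$. □

Repeating this on the discarded subspaces gives a block partition of the matrices $L_a$.

**Lemma 6.** *Let $\Phi\in\mathcal K_{d,d}$ and $\alpha\le1/(2\ell)$, with $\tilde\Phi$ as in Lemma 5. With probability at least $1-\ell^2\alpha$, a total of $(\ell/\alpha)^C$ evaluations yields at most $\ell^2$ triples $(P_\nu,Q_\nu,\Psi_\nu)$, consisting of two orthogonal projectors and a map in $\mathcal K_{d,d}$, such that*

$$\sum_\nu Q_\nu LP_\nu=L\quad\text{for all }L\in\mathbb C^{d\times d},\qquad\|\Phi^{Q_\nu,P_\nu}-\Psi_\nu\|\le\alpha. \tag{3}$$

*Proof.* Let $\mathcal P$ be the untreated part of the input space, initially $\mathbb C^d$. Start with the output space $\mathcal Q=\mathbb C^d$. Apply Lemma 5 to the compression of $\Phi$ to these two spaces, record the result $(P,Q,\Psi)$, and replace $\mathcal Q$ by the kernel of $Q$ in $\mathcal Q$. Keep $\mathcal P$ fixed and repeat. Each step at least halves $\dim\mathcal Q$, so after at most $\ell$ steps the recorded projectors $Q$ sum to $I$.

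Let $P'$ be the projector onto the intersection of the ranges of the recorded projectors $P$. This intersection has codimension at most $\ell\alpha\dim\mathcal P\le\frac12\dim\mathcal P$ in $\mathcal P$. Keep the triples $(P',Q,\Psi^{Q,P'})$, extended by zero. Further compression does not increase the errors.

Now replace $\mathcal P$ by the kernel of $P'$ in $\mathcal P$, and start again with the full output space. After at most $\ell$ rounds the projectors $P'$ sum to $I$, which gives (3). Lemma 5 has been called at most $\ell^2$ times. □

For the second stage we factor a Gaussian matrix into a fixed part and a random part with bounded fourth moment. Factorizations of this type occur in work on noncommutative Khintchine inequalities, see PISIER AND RICARD [12].

**Lemma 7.** *Let $X\in\mathbb H_d$ be centered Gaussian with $\mathbb E\|X\|^2\le1$. There are a deterministic positive definite matrix $\omega$ and a Hermitian matrix $W$, depending linearly on $X$, such that*

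$$X=W\omega+\omega W,\qquad\operatorname{tr}\omega^4\le1,\qquad\mathbb E\operatorname{tr}W^4\le3 .$$

*Proof.* For positive definite $\omega$, let $W=W(\omega)$ solve the displayed Lyapunov equation. The function

$$\omega\mapsto\mathbb E\langle X,W(\omega)\rangle+\tfrac23\operatorname{tr}\omega^3+\tfrac1d\operatorname{tr}\omega^{-1}$$

has a nonnegative first term, so it attains its minimum inside the positive definite cone. The derivative of the first term in the direction $h$ is $-2\operatorname{tr}(h\,\mathbb EW^2)$. At the minimum, therefore,

$$\mathbb EW^2=\omega^2-\tfrac1{2d}\,\omega^{-2}\le\omega^2 .$$

Multiplying the equality by $\omega^2$ and taking traces gives $\operatorname{tr}\omega^4=\mathbb E\|W\omega\|^2+\frac12$. Moreover,

$$\|X\|^2=2\|W\omega\|^2+2\|\omega^{1/2}W\omega^{1/2}\|^2\ge2\|W\omega\|^2 .$$

Hence $\operatorname{tr}\omega^4\le1$. Finally write $W=\sum_ag_aW_a$. Wick's formula and the bound $|\operatorname{tr}(W_aW_b)^2|\le\operatorname{tr}W_a^2W_b^2$ give

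$$\mathbb E\operatorname{tr}W^4=2\operatorname{tr}(\mathbb EW^2)^2+\sum_{a,b}\operatorname{tr}(W_aW_b)^2\le3\operatorname{tr}(\mathbb EW^2)^2\le3\operatorname{tr}\omega^4 .\qquad\square$$

Fix triples satisfying (3), and consider the explicit compact convex set

$$\mathcal C=\{\Theta\in\mathcal K_{d,d}:\ \|\Theta^{Q_\nu,P_\nu}-\Psi_\nu\|\le\alpha\text{ for all }\nu\},$$

which contains $\Phi$. Its members need not be close to one another, because no condition is imposed on the interaction of different blocks. Nevertheless they cannot fit random signs.

**Lemma 8.** *Let $(X_j,Y_j)$, $1\le j\le k$, be independent copies of a centered Gaussian pair of Hermitian matrices with $\mathbb E\|X\|^2\le1$ and $\mathbb E\|Y\|^2\le1$. Let $\xi_j$ be independent random signs, independent of the samples. If $k\ge\alpha^{-2}$, then*

$$\mathbb E\sup_{\Theta\in\mathcal C}\Big|\frac1k\sum_j\xi_j\langle Y_j,\Theta X_j\rangle\Big|\le4\ell^2\sqrt\alpha .$$

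*Proof.* Write $X_j=W_j\omega+\omega W_j$ as in Lemma 7. Put

$$y^2=\sum_j\|Y_j\|^2,\qquad v=\Big(\sum_jY_j^2\Big)^{1/4},\qquad V_j=Y_jv^+,$$

where $v^+$ is the pseudoinverse. Then $Y_j=V_jv$ and $\sum_jV_j^*V_j=v^2$. Consequently

$$\sum_{i,j}\|V_jV_i^*\|^2=\operatorname{tr}v^4=y^2,\qquad\sum_{i,j}\|W_jW_i\|^2=\Big\|\sum_jW_j^2\Big\|^2. \tag{4}$$

Let $\Theta(X)=\sum_aL_aXL_a^*$ belong to $\mathcal C$, and put $\Gamma(L)=\sum_j\xi_jV_j^*LW_j$. Then

$$\sum_j\xi_j\langle Y_j,\Theta X_j\rangle=2\operatorname{Re}\sum_j\xi_j\langle V_jv,\Theta(W_j\omega)\rangle=2\operatorname{Re}\sum_a\langle vL_a\omega,\Gamma(L_a)\rangle .$$

The first factors satisfy $\sum_a\|vL_a\omega\|^2=\langle v^2,\Theta(\omega^2)\rangle\le y$. For the second factors, define a linear functional on maps by

$$\varphi(\Xi)=\sum_{i,j}\xi_i\xi_j\langle V_jV_i^*,\Xi(W_jW_i)\rangle .$$

Expanding the square shows that $\sum_a\|\Gamma(Q_\nu L_aP_\nu)\|^2=\varphi(\Theta^{Q_\nu,P_\nu})$. The partition in (3), the triangle inequality and the Cauchy–Schwarz inequality now give

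$$\Big|\sum_j\xi_j\langle Y_j,\Theta X_j\rangle\Big|\le2\sqrt y\,\sum_\nu\varphi(\Theta^{Q_\nu,P_\nu})^{1/2}. \tag{5}$$

The right–hand side involves only the compressions recovered in the first stage. By (4) and the definition of $\mathcal C$,

$$\varphi(\Theta^{Q_\nu,P_\nu})\le\varphi(\Psi_\nu)+\alpha\,y\,\Big\|\sum_jW_j^2\Big\| .$$

Since $\Psi_\nu$ does not depend on the signs, averaging over them leaves

$$\mathbb E_\xi\,\varphi(\Psi_\nu)=\sum_j\langle V_jV_j^*,\Psi_\nu(W_j^2)\rangle\le y\Big(\sum_j\operatorname{tr}W_j^4\Big)^{1/2}.$$

We have $\mathbb Ey^2\le k$, $\ \mathbb E\sum_j\operatorname{tr}W_j^4\le3k$ and $\mathbb E\|\sum_jW_j^2\|^2\le3k^2$. Therefore

$$\mathbb E\sup_{\Theta\in\mathcal C}\varphi(\Theta^{Q_\nu,P_\nu})\le\sqrt3\,(k+\alpha k^{3/2})\le2\sqrt3\,\alpha k^{3/2}.$$

Apply the Cauchy–Schwarz inequality to the expectation of (5), using $\mathbb Ey\le\sqrt k$. The result is at most $2\ell^2(2\sqrt3\,\alpha k^2)^{1/2}\le4\ell^2k\sqrt\alpha$. □

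*Proof of Theorem 2.* Choose $\alpha$ with $\sqrt\alpha=\delta^2/(400\ell^2)$, and choose $c_*$ so that $c_*(\delta/\ell)^8=\alpha^2/100$. Run Lemma 6, which fails with probability at most $\ell^2\alpha\le\delta/2$. If a dimension bound is violated or $\mathcal C$ is empty, return $0$. From now on we condition on success.

Apply Lemma 3 with $F(X,Y)=\langle Y,\tilde\Phi X\rangle$, with the forms $\langle Y,\Theta X\rangle$ for $\Theta\in\mathcal C$, and with $w=2$. The rule takes $k=\lceil\alpha^{-2}\rceil$ samples and maximizes $\sum_j\langle Y_j,\Theta X_j\rangle$ over $\mathcal C$. By scale invariance we assume $\mathbb E\|z\|^2=1$.

By symmetrization and Lemma 8, the expected supremum over $\mathcal C$ of the sampling error is at most $8\ell^2\sqrt\alpha$. Since $\Phi\in\mathcal C$, the maximizer satisfies $\mathbb E\langle Y,(\Phi-\Theta)X\rangle\le16\ell^2\sqrt\alpha$. Hence (1) holds with $\epsilon=17\ell^2\sqrt\alpha$.

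For the mean $\Theta\in\mathcal C$ of the answers, $\lambda_+(F-\bar S)=\frac12\|\tilde\Phi-\Theta\|$. It follows that

$$\mathbb E\|\Phi-\Theta\|\le171\,\ell^2\sqrt\alpha\le\delta^2/2 .$$

Markov's inequality completes the proof. □

## 4 Algorithmic realization

We now prove Theorem 1. After dividing $A$ by $2a$ and doubling $\kappa$, we may assume

$$\|A\|\le\tfrac12,\qquad\|A^{-1}\|\le\kappa,\qquad\kappa\ge4 .$$

All maps in this section preserve Hermiticity. We fix the parameters

$$m=\big\lceil\sqrt{\log_2(8\kappa)}\,\big\rceil,\qquad r=2^m,\qquad s_j=r^{-j},\qquad\eta=(16r)^{-2}.$$

Then $s_m\le1/(8\kappa)$ and $\log\kappa\le r^2$.

**Lemma 9.** *For all $s\ge0$ and all integers $k\ge0$ we have $\|s^kR(s)^{k+1}\|\le\kappa$.*

*Proof.* For CP maps $\Phi,\Psi$ and Hermitian $X,Y$, splitting into positive and negative parts gives

$$|\langle Y,\Phi X\rangle|\le\langle|Y|,\Phi|X|\rangle\le\langle|Y|,(\Phi+\Psi)|X|\rangle .$$

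Hence $\|\Phi\|\le\|\Phi+\Psi\|$. By the resolvent identity,

$$R(0)=\sum_{i=0}^ks^iR(s)^{i+1}+s^{k+1}R(s)^{k+1}R(0),$$

and every term is CP. □

Theorem 2 requires coordinates in which $sR(s)$ has bounded norm and remains CP. For positive definite $\Lambda$ put

$$C_\Lambda(X)=\Lambda^{1/2}X\Lambda^{1/2},\qquad\|M\|_\Lambda=\|C_\Lambda^{-1}MC_\Lambda\| .$$

This change of coordinates preserves complete positivity. The norms $\|M\|$ and $\|M\|_\Lambda$ differ by a factor of at most $\operatorname{cond}\Lambda$. We choose $\Lambda$ by balancing two Gramians, as in MOORE [11]. For $0<\sigma\le\frac12$ define

$$N=\mathrm{id}+(1-\sigma)R(\sigma),\qquad Z=\sum_{i\ge0}\Big(\frac{N^*N}{8\kappa^2}\Big)^i(I),\qquad U=NZ,\qquad V=N^*U. \tag{6}$$

The series converges with ratio at most $\frac12$, since $\|N\|\le2\kappa$.

**Lemma 10.** *Let $\tilde U,\tilde V$ be Hermitian with $\|\tilde U-U\|\le\frac13$ and $\|\tilde V-V\|\le\frac13$. Then both are positive definite, and the positive definite solution of $\Lambda\tilde V\Lambda=\tilde U$ satisfies*

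$$\operatorname{cond}\Lambda\le6\kappa,\qquad\|sR(s)\|_\Lambda\le2\quad\text{for }2\sigma\le s\le1. \tag{7}$$

*Proof.* The map $N-\mathrm{id}$ is CP, and $V=N^*NZ=8\kappa^2(Z-I)$. Hence

$$I\le Z\le U\le V\le8\kappa^2U .$$

It follows that $\tilde U,\tilde V$ are positive definite and that $\frac12\tilde U\le\tilde V\le16\kappa^2\tilde U$. If $\Lambda u=\lambda u$, then $\lambda^2u^*\tilde Vu=u^*\tilde Uu$. Thus $1/(16\kappa^2)\le\lambda^2\le2$, which proves the first assertion.

The CP map $\Xi=(1-\sigma)R(1)$ satisfies $\mathrm{id}-\Xi=N^{-1}$ and $\|\mathrm{id}-\Xi\|\le3$. We have $(\mathrm{id}-\Xi)U=Z\ge I$ and $(\mathrm{id}-\Xi^*)V=U\ge I$. Therefore $\Xi\tilde U\le\tilde U$ and $\Xi^*\tilde V\le\tilde V$.

Put $\Xi'=C_\Lambda^{-1}\Xi C_\Lambda$ and $\Sigma=C_\Lambda^{-1}\tilde U=C_\Lambda\tilde V$. Then $\Xi'\Sigma\le\Sigma$ and $\Xi'^*\Sigma\le\Sigma$. Since $\Sigma$ is positive definite, the powers of the positive map $\Xi'^*\Xi'$ are bounded. This map is self–adjoint, so $\|\Xi'\|\le1$. In other words, $\|R(1)\|_\Lambda\le1/(1-\sigma)$.

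The series $R(s)=\sum_{k\ge0}(1-s)^kR(1)^{k+1}$ now gives $\|R(s)\|_\Lambda\le1/(s-\sigma)\le2/s$. □

We shall repeatedly use iterative refinement. Suppose that $M$ has cost $c$, that $\|\mathrm{id}-M(A+s)\|_\Lambda\le\frac12$, and that $\operatorname{cond}\Lambda\le6\kappa$. Put $E=\mathrm{id}-M(A+s)$. Then

$$R(s)-\sum_{i<k}E^iM=E^kR(s). \tag{8}$$

By Horner's scheme, $R(s)$ is therefore approximated within any $\zeta\le\frac12$, in both norms, by a linear map of cost $O((c+1)\log(\kappa/\zeta))$.

**Lemma 11.** *Let $1\le J\le m$, and let $\Lambda$ satisfy (7) with $\sigma=s_J/2$. With $(\ell r)^C$ products one can construct a map $M_J$ of cost $O(r\log\kappa)$ such that $\|\mathrm{id}-M_J(A+s_J)\|_\Lambda\le\eta$ with probability at least $1-J\eta/2$.*

*Proof.* Put $A_j=A+s_j$. We construct maps $M_j$ of cost $c_j$ with $\|\mathrm{id}-M_jA_j\|_\Lambda\le\eta$. For $M_0$ take $O(\log\kappa)$ terms of the Neumann series of $(\mathrm{id}+A)^{-1}$.

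Suppose that $M_j$ is available and $j<J$. Put $R_j=s_jR(s_j)$. By (7), the map $\frac12C_\Lambda^{-1}R_jC_\Lambda$ lies in $\mathcal K_{d,d}$. Formula (8) supplies the approximation required by Theorem 2 with $\delta=\eta/2$. We obtain an explicit $\hat R_j$ with $\|\hat R_j-R_j\|_\Lambda\le\eta$, except with probability $\eta/2$. Put

$$G=A_j^{-1}A_{j+1}=\mathrm{id}-(1-1/r)R_j,\qquad\hat G=\mathrm{id}-(1-1/r)\hat R_j .$$

Then $\|G\|_\Lambda\le3$. Since $G^{-1}=\mathrm{id}+(r-1)R_{j+1}$, we also have $\|G^{-1}\|_\Lambda\le2r$, and hence $\|\hat G^{-1}\|_\Lambda\le4r$.

The map $M'=\hat G^{-1}M_j$ has cost $c_j$ and satisfies

$$\mathrm{id}-M'A_{j+1}=\hat G^{-1}\big[(\hat G-G)+(\mathrm{id}-M_jA_j)G\big].$$

The right–hand side has $\Lambda$–norm at most $16r\eta$. One Newton–Schulz step,

$$M_{j+1}=2M'-M'A_{j+1}M',$$

reduces this bound to $(16r\eta)^2=\eta$, at cost $c_{j+1}=2c_j+1$.

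Thus $c_J\le2^J(c_0+1)=O(r\log\kappa)$. The construction calls Theorem 2 at most $m$ times. Each call makes $(\ell/\eta)^C$ evaluations, and each evaluation costs $(\ell r)^C$ products. □

It remains to compute the Gramians (6), which themselves involve a resolvent. We do this by continuation in the shift.

*Proof of Theorem 1.* We establish the following statement for $J=0,\dots,m$.

> $(\ast_J)$ For each $\zeta\le\frac12$, a linear map within $\zeta$ of $R(s_J)$ is available at cost $O(r\log\kappa\,\log(\kappa/\zeta))$.

For $J=0$ the Neumann series suffices. Assume $(\ast_{J-1})$, and put $s=s_{J-1}$, $\sigma=s_J/2$ and $E=(s-\sigma)R(s)$. By Lemma 9,

$$R(\sigma)=\sum_{k\ge0}E^kR(s),\qquad\|E^kR(s)\|\le\kappa\Big(1-\frac1{2r}\Big)^k,\qquad\|E^k\|\le\kappa .$$

Accuracy $\zeta$ thus requires $O(r\log(\kappa/\zeta))$ terms. If $\|\tilde E-E\|\le\zeta'$ and $k\kappa\zeta'\le1$, expanding the power gives

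$$\|\tilde E^k-E^k\|\le\kappa\big((1+\kappa\zeta')^k-1\big)\le2k\kappa^2\zeta' .$$

It is therefore enough to use $(\ast_{J-1})$ with accuracy $\zeta'=(\zeta/\kappa)^C$.

Take $\zeta=(\kappa d)^{-C}$ and insert the resulting approximation of $R(\sigma)$ into (6). The perturbed series has ratio at most $\frac34$, and $\|I\|=\sqrt d$. Truncating it after $O(\log(\kappa d))$ terms gives $U$ and $V$ within $\frac13$. This takes $(\ell r)^C$ products.

Lemma 10 now provides $\Lambda$. Lemma 11 builds $M_J$ in these coordinates, starting afresh from level $0$, and (8) gives $(\ast_J)$. The constant in $(\ast_J)$ does not grow with $J$, because the earlier maps serve only to compute the explicit matrix $\Lambda$.

The whole construction takes $(\ell r)^C$ products and fails with probability at most $m^2\eta/2<0.01$. If a failure makes a step impossible, we return $M=0$. Otherwise we take $M$ from $(\ast_m)$ with $\zeta=\frac14$. By Lemma 9,

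$$\|\mathrm{id}-MA\|\le\|s_mR(s_m)\|+\|M-R(s_m)\|\,\|A\|\le\tfrac18+\tfrac18 .$$

The cost of $M$ is $O(r\log^2\kappa)$, and $r\le\exp(C\sqrt{\log\kappa})$. □

## 5 Convergence control of GMERR

Let $X^\star=A^{-1}B$ and $\hat A=MA$. A cycle of left preconditioned GMERR of length $k$ starts from $X_0$, with $r_0=M(B-AX_0)$. It minimizes $\|X^\star-X\|$ over

$$X_0+\operatorname{span}\{\hat A^*r_0,\dots,(\hat A^*)^kr_0\}.$$

The implementation in [8] does this with $O(k)$ applications of $\hat A$ and $\hat A^*$. The true error cannot increase, whether or not the construction of $M$ has succeeded.

**Theorem 12.** *Under the hypotheses of Theorem 1, the following statements hold with probability at least $0.99$, simultaneously for all right–hand sides $B$.*

1. *Every GMERR cycle, of any length $k\ge1$, multiplies the norm of the error by at most $8/17$.*
2. *Every $X$ satisfies $\ \frac45\|M(B-AX)\|\le\|X^\star-X\|\le\frac43\|M(B-AX)\|$.*
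3. *After the construction of $M$, relative error $\varepsilon\le\frac12$ is reached with $\exp(C\sqrt{\log\kappa})\log(1/\varepsilon)$ products per right–hand side.*

*Proof.* On the event of Theorem 1, the singular values of $\hat A$ lie in $[\frac34,\frac54]$. This proves the second statement. With $E_0=X^\star-X_0$, the search space contains $X_0+\frac{16}{17}\hat A^*\hat AE_0$, and $\|\mathrm{id}-\frac{16}{17}\hat A^*\hat A\|\le\frac8{17}$. This proves the first. The third follows by taking $X_0=0$ and cycles of length one. □

Complex shifts, which occur in the computation of spectra and linear response, are covered as well.

**Corollary 13.** *Let $\mathcal L$ be a Lindblad generator with a given bound $a\ge\|\mathcal L\|$. Let $\operatorname{Re}z>0$ and $\vartheta=(a+|z|)/\operatorname{Re}z$. With probability at least $0.99$, the system $(z-\mathcal L)X=B$ can be solved to relative error $\varepsilon\le\frac12$ using*

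$$\exp\big(C\sqrt{\log(2d\vartheta)}\,\big)\log(1/\varepsilon)$$

*products with $\mathcal L$ and $\mathcal L^*$.*

*Proof.* Write $z=s+i\mu$. Let $\mathcal L'$ be the Lindblad generator on $2d\times2d$ matrices with Hamiltonian $\operatorname{diag}(H+\mu I,H)$ and jump operators $\operatorname{diag}(L_a,L_a)$. The admissible map $A=s-\mathcal L'$ acts as $s-\mathcal L$ on the two diagonal blocks. It acts as $z-\mathcal L$ on the upper right block and as $\bar z-\mathcal L$ on the lower left block. Thus $\|A\|\le a+|z|$, and one product with $A$ or $A^*$ takes four products with $\mathcal L$ or $\mathcal L^*$.

The map $sA^{-1}$ is CP and preserves the trace. For Hermitian $X$ this gives $\|sA^{-1}X\|\le\|X\|_1\le\sqrt{2d}\,\|X\|$. Apply Theorem 12 with $\kappa=2d\vartheta$, placing $B$ in the upper right block. □

**Remark.** Stationary states can be treated in the same way. If $t_*$ is a bound for $\int_0^\infty\|e^{t\mathcal L}\rho_0-\rho_\infty\|_1dt$, then $s(s-\mathcal L)^{-1}\rho_0$ lies within $st_*$ of $\rho_\infty$ in the trace norm. The relaxation time $t_*$ therefore enters the number of products only subpolynomially.

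## 6 Comparison with polynomial methods

Started from zero and run without a preconditioner, GMRES, CGNE, CGNR and GMERR with any restart schedule produce iterates $p(A,A^*)B$. The degree of $p$ is at most the number of products used. The classical tridiagonal construction shows that such methods cannot attain the bound of Theorem 12, even on normal Lindblad systems.

**Lemma 14.** *For each $k\ge1$ there are a normal map $A=s-\mathcal L$, with $d=3k+1$ and condition number at most $4k+1$, and a right–hand side $B\ne0$ such that*

$$\|X^\star-p(A,A^*)B\|\ge\tfrac13\|X^\star\|$$

*for every polynomial $p$ of degree less than $k$.*

*Proof.* Let $J$ be the adjacency matrix of the path on $1,\dots,3k$. Take $H=0\oplus J$, with additional basis vector $e_0$, no jump operators, and $s=1/k$. Then $A$ is normal and its spectrum lies in $s+i[-4,4]$. On matrices $xe_0^*$ with $x\perp e_0$, the maps $A$ and $A^*$ act on $x$ as $s+iJ$ and $s-iJ$.

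Choose $q\in(0,1)$ with $1/q-q=s$. Put $x_j=(-iq)^j$, $X^\star=xe_0^*$ and $B=AX^\star$. The vector $(s+iJ)x$ is supported at the two ends of the path. A polynomial of degree less than $k$ therefore leaves the middle $k$ entries zero. These entries carry the fraction $t/(1+t+t^2)$ of $\|x\|^2$, where $t=q^{2k}\in[e^{-1},1]$. This fraction exceeds $\frac19$. □

On these systems polynomial methods need order $\kappa$ products, while Theorem 12 needs $\kappa^{o(1)}$, including the construction of the preconditioner.

The gain is one of matrix–vector complexity only. The algorithm solves semidefinite programs and inverts dense matrices of order $n$, and the exponents hidden in $C$ are large. We do not propose it as a practical solver in this form. Two questions remain open: whether this additional work can be made small, and whether $\exp(C\sqrt{\log\kappa})$ can be replaced by a power of $\log\kappa$ for all admissible maps.

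## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford: *Perron–Frobenius Theory in Nearly Linear Time: Positive Eigenvectors, M–matrices, Graph Kernels, and Other Applications.* Proc. SODA (2019).

[2] S. Arora, S. Kale: *A Combinatorial, Primal–Dual Approach to Semidefinite Programs.* J. ACM **63** (2016).

[3] G. Beugnot, P. Gregory, R. Robin, A. Tilloy: *Well–conditioned iterative methods for large open quantum systems.* arXiv:2608.30860 (2026).

[4] E.J. Candès, C.A. Sing–Long, J.D. Trzasko: *Unbiased Risk Estimates for Singular Value Thresholding and Spectral Estimators.* IEEE Trans. Signal Process. **61**, pp. 4643–4657 (2013).

[5] M.–D. Choi: *Completely positive linear maps on complex matrices.* Linear Algebra Appl. **10**, pp. 285–290 (1975).

[6] M.B. Cohen, J. Kelner, J. Peebles, R. Peng, A.B. Rao, A. Sidford, A. Vladu: *Almost–Linear–Time Algorithms for Markov Chains and New Spectral Primitives for Directed Graphs.* Proc. STOC (2017).

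[7] M. Dereziński, E.N. Epperly, R.A. Meyer: *The matrix–vector complexity of $Ax=b$.* arXiv:2602.04842 (2026).

[8] R. Ehrig, P. Deuflhard: *GMERR – an Error Minimizing Variant of GMRES.* Preprint SC 97–63, Konrad–Zuse–Zentrum Berlin (1997).

[9] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian: *Structured Semidefinite Programming for Recovering Structured Preconditioners.* Proc. NeurIPS (2023).

[10] G. Lindblad: *On the generators of quantum dynamical semigroups.* Commun. Math. Phys. **48**, pp. 119–130 (1976).

[11] B.C. Moore: *Principal component analysis in linear systems: controllability, observability, and model reduction.* IEEE Trans. Automat. Control **26**, pp. 17–32 (1981).

[12] G. Pisier, É. Ricard: *The non–commutative Khintchine inequalities for $0<p<1$.* J. Inst. Math. Jussieu **16**, pp. 1103–1123 (2017).

[13] O. Shamir: *A Simple Complexity Lower Bound for Solving $Ax=b$.* arXiv:2609.10874 (2026).

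[14] J.A. Tropp: *Column Subset Selection, Matrix Factorization, and Eigenvalue Optimization.* Proc. SODA (2009).

[15] J.A. Tropp: *An Introduction to Matrix Concentration Inequalities.* Found. Trends Mach. Learn. **8**, pp. 1–230 (2015).

[16] R. Weiss: *Error–Minimizing Krylov Subspace Methods.* SIAM J. Sci. Comput. **15**, pp. 511–527 (1994).

## Appendix 1: Proof of Lemma 3

Let $S_t$ be the answer in round $t$, and put

$$G_t=F-S_t,\qquad\gamma=\epsilon/w^2,\qquad\Omega_t=\gamma\sum_{u<t}G_u,\qquad\Sigma_t=e^{\Omega_t}/\operatorname{tr}e^{\Omega_t}.$$

We have $\|\gamma G_t\|\le1$. The Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\operatorname{tr}e^{\Omega_{t+1}}\le\operatorname{tr}e^{\Omega_t}\cdot\exp\big(\gamma\operatorname{tr}\Sigma_tG_t+\gamma^2w^2\big).$$

Multiplying these inequalities and using the value of $T$, we obtain

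$$\lambda_{\max}(F-\bar S)\le2\epsilon+\frac1T\sum_{t=1}^T\operatorname{tr}\Sigma_tG_t. \tag{9}$$

Choose a Taylor polynomial $\pi$ of $e^{x/2}$ with $|\pi(x)^2e^{-x}-1|\le\epsilon/(3w)$ on $[-T,T]$. Degree $O(T)$ suffices. In round $t$, give the rule $k$ samples $z=\pi(\Omega_t)g$ with independent standard Gaussian vectors $g$. Each multiplication by $\Omega_t$ takes one multiplication by $F$, so the total is $O(kT^2)$.

Since $\|\Omega_t\|\le T$, the covariance of $z$, divided by its trace, lies within $\epsilon/w$ of $\Sigma_t$ in the trace norm. By (1), the expectation of $\operatorname{tr}\Sigma_tG_t$, conditional on the earlier rounds, is at most $2\epsilon$. The deviations from these conditional expectations are uncorrelated and have variances at most $w^2$. Their mean therefore has expected modulus at most $w/\sqrt T\le\epsilon$. Together with (9), this gives $\mathbb E\lambda_+(F-\bar S)\le5\epsilon$. □

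## Appendix 2: Outline of the complete algorithm

The recovery of a CP contraction $\Phi$ consists of three steps.

1. Run the nested loops of Lemma 6. Each step applies the iteration of Appendix 1 with the clipping rule of Lemma 5.
2. Form the set $\mathcal C$ of CP contractions that agree with the recovered compressions within $\alpha$.
3. Run the iteration of Appendix 1 once more, fitting the unclipped samples over $\mathcal C$, and return the mean of the answers.

The penalties $D,D'$ in step 1 play the role of the weights in a Grothendieck factorization. Computing such weights by eigenvalue minimization, and then discarding the heavy directions, follows an idea of TROPP [14].

**Pseudocode for preconditioned GMERR**

Given: products with an admissible $A$ and with $A^*$, the bounds $a$ and $\kappa$, a right–hand side $B$ and an error tolerance $tol$.

1. Scale the system and define $m,r,s_j,\eta$ as in Section 4.
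2. For $J=1,\dots,m$:
   - Approximate the Gramians (6) for $\sigma=s_J/2$, using the solver for the shift $s_{J-1}$.
   - Solve $\Lambda\tilde V\Lambda=\tilde U$.
   - Let $M_0$ be a truncated Neumann series for $(\mathrm{id}+A)^{-1}$.
   - For $j=0,\dots,J-1$:
     - Recover $\hat R_j\approx s_jR(s_j)$ in the coordinates $\Lambda$, using $M_j$ and (8).
     - $M'=\big(\mathrm{id}-(1-1/r)\hat R_j\big)^{-1}M_j$.
     - $M_{j+1}=2M'-M'(A+s_{j+1})M'$.
3. Refine $M_m$ by (8) to a map $M$ within $\frac14$ of $R(s_m)$.
4. Perform GMERR cycles on $MAX=MB$ until $\frac43\|M(B-AX)\|\le tol$.
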